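# Robust Distributed Training of Linear Classifiers from Constant-Size Shards with a Maliciously Labelled Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the training of a linear classifier from many small shards, most of which are maliciously labelled. All inputs are drawn independently from one arbitrary distribution on $\mathbb R^d$. An unknown fraction $\alpha$ of the shards, fixed before the inputs are drawn, is labelled by a linear classifier with margin at least $2^{-\mathrm{poly}(d)}$. An adversary who sees all the data labels the rest. We prove that, for all constants $\alpha,\delta>0$, shards of size $O(\log(2/\alpha)/\delta)$ suffice to compute a list of at most $6/\alpha$ classifiers, not necessarily linear, one of which has error at most $\delta$. The number of shards and the running time are quasi-polynomial in $d$, and the logarithmic dependence of the shard size on $1/\alpha$ is necessary. If each contaminated worker instead labels its points independently by an arbitrary rule fixed in advance, then polynomial time and polynomially many shards of size two yield a list of constant size.

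## 1 Introduction

Linear classifiers are often trained on data held by many workers, such as the users of a mail service. Each worker labels its own shard, and some workers label badly or maliciously.

Komiyama, Oiwa and Nakagawa [16] argued that contamination confined to whole shards is much easier to handle than contamination scattered over the data. In their experiments, a divergence-based weighting of the workers recovered much of the clean accuracy even when 80% of the shards had random labels. Their mistake bounds, however, contain the loss on the contaminated shards, and so do not guarantee such a recovery.

Is the shard structure alone enough to overcome a malicious majority? If a shard has more than about $d$ points, a clean worker can learn by itself. The difficult case is that of shards whose size does not grow with $d$. Then one shard says almost nothing about the classifier, and its labels are typically linearly separable whatever they are. Pooling the shards does not help either, since the adversary can make each individual label a fair coin. To our knowledge, no distribution-free algorithm with running time subexponential in $d$ was known for this case.

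We give a quasi-polynomial algorithm (Theorem 1). It tolerates any constant fraction of maliciously labelled shards below one, with a shard size independent of the dimension and the margin. It assumes that the inputs are i.i.d. and unaltered, and that the clean shards are chosen independently of the inputs. Both contamination settings of [16] are of this kind. The output is a short list, which is unavoidable because the adversary can imitate other linear classifiers. Clean workers can select from the list with their own shards, and they obtain small error on average.

When the contaminated workers follow arbitrary fixed labelling rules, polynomial time suffices for constant $\alpha$ and $\delta$ (Theorem 2). We also show that the dependence of the shard size on $\alpha$ in Theorem 1 is optimal (Theorem 3).

## 2 Related Work

### 2.1 Distributed Training with Untrusted Shards

Iterative parameter mixture [20] and its robust variants combine the workers' parameters [16] or gradients [24]. With shards of size $n$, the guarantees for robust averaging contain a bias of order $1/\sqrt n$. This is useful for classification only when $n$ is polynomial in the inverse margin.

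Learning from untrusted batches was introduced by Qiao and Valiant [21]; see also [5]. Jain and Orlitsky [13] and Konstantinov et al. [17] give statistical guarantees for classification with a clean majority. The efficient classifier in [13] is one-dimensional. For a contaminated majority, list decoding [4] has been developed for linear regression from batches [7,9], under moment assumptions on the inputs. Awasthi et al. [1] learn from a crowd with a minority of perfect labellers, but their learner can ask several labellers about the same point and can consult an expert.

### 2.2 Robust Training Against Flawed Labels

Halfspaces can be learned in polynomial time under random label flips [3]. If $\alpha>1/2$, a single label in our model is essentially subject to Massart noise, for which error close to $1-\alpha$ is attainable in polynomial time [8,10]. These methods need the correct label to be the more likely one. Heavy contamination can be handled by polynomial filtering [15] when the input distribution admits low-degree sandwiching polynomials. If the adversary may choose which points to corrupt after seeing them, then even a small constant noise rate rules out polynomial-time distribution-free learning, under standard hardness assumptions [6,22].

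We borrow several ideas. The rescaling in Lemma 4 follows Dunagan and Vempala [11]; see also [10]. Reweighting by a power to concentrate a random variable is used by Barak, Kothari and Steurer [2]. Labelling one region at a time goes back to [3,8]. Our calibration loop is the simulation argument of [23,12], and our enumeration of small averages is that of [18]. The potential in Lemma 8 is in the spirit of the halving algorithm [19], and the tree in Theorem 2 is in the spirit of noise-tolerant boosting [14].

## 3 Problem Setup

Let $d\ge2$, and let $D$ be an unknown distribution on $\mathbb R^d\setminus\{0\}$. The target is $h(x)=\mathrm{sign}(u\cdot x)$, where $\|u\|=1$ and $|u\cdot x|\ge\gamma\|x\|$ almost surely. The error of a classifier $h'$ is $\Pr_D[h'\ne h]$.

The margin enters only through $\ell=1+\lceil\ln(1/\gamma)\rceil$, so it may be exponentially small. In particular, after a constant coordinate is appended, every halfspace on inputs with $b$-bit integer coordinates has a representation with $\ell=\mathrm{poly}(d,b)$.

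There are $M$ shards. An unknown set of at least $\alpha M$ of them is declared *clean*. Then every shard receives $n$ independent inputs from $D$, and the clean shards are labelled by $h$. We consider two ways of labelling the others.

**Setting A (adaptive labels).** An adversary who knows $h$, the clean set and all the inputs chooses the labels arbitrarily.

**Setting B (fixed rules).** Before the inputs are drawn, each contaminated shard $i$ is given an arbitrary measurable rule $f_i:\mathbb R^d\to[-1,1]$. Each of its inputs $x$ is labelled independently, with mean $f_i(x)$. This includes reversed labels, random labels and mixtures of arbitrary classifiers.

Each worker sends its shard to the master, who knows $\alpha$, $\gamma$ and the target error $\delta\in(0,1)$. Running times count arithmetic operations, with symmetric eigendecomposition as a polynomial-time primitive. From Section 4 on, implicit constants may depend on $\alpha$ and $\delta$. We put
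$$\theta=\delta/400,\qquad n_0=1+\lfloor\theta^{-1}\ln(2/\alpha)\rfloor,\qquad \sigma=1/(12d).$$

## 4 Calibration Principle

This section describes the algorithm for Setting A. Section 4.1 introduces nonnegative tests, whose averages the adversary cannot push below the contribution of the clean shards. Section 4.2 builds a classifier from such tests. Section 4.3 fits an explicit model of the shards that agrees with the data on products of tests.

We truncate all shards to size $n=n_0$ and use the following parameters:
$$K=\lceil 2\theta^{-1}\ln(1/\sigma)\rceil,\qquad N=2d^{K+1},\qquad B=2\theta^{-1}\sigma^{-2K-2},$$
$$b_0=(\alpha/2)^2\,\theta^{\log_2(2/\alpha)},\qquad \varepsilon=\theta b_0/B,\qquad m=\lceil(\theta b_0)^{-2}\ln(4/\varepsilon)\rceil,$$
$$\eta=\frac{\alpha}{4(NB)^n},\qquad R=\lceil 8n/\eta^2\rceil .$$
Thus $m=O(\log^2d)$, while $N$, $B$, $1/\varepsilon$, $1/\eta$ and $R$ are $d^{O(\log d)}$.

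Let $\hat D$ be the empirical distribution of the first inputs of the $M$ shards. In this section and in Appendices A.1 and A.2, $\mathbb E$ refers to $\hat D$. For functions of a labelled point, define
$$\langle\psi,g\rangle=\mathbb E\sum_{y=\pm1}\psi(x,y)g(x,y),\qquad \mathrm{cl}(\psi)=\mathbb E\,\psi(x,h(x)).$$
For functions of a whole shard, $\langle\cdot,\cdot\rangle$ averages over $\hat D^n$ and sums over $\{\pm1\}^n$. The master can compute these inner products. The clean mean $\mathrm{cl}$ is used only in the analysis.

### 4.1 Feature Maps and Pure Tests

A *weight* is a function $w:\mathbb R^d\setminus\{0\}\to[0,1]$. We write $\mathbb E_w[\cdot]=\mathbb E[w\,\cdot]/\mathbb Ew$ and $\phi_A(x)=Ax/\|Ax\|$.

The *rescalings* of $w$ are the matrices $A_0,\dots,A_{8d\ell}$ defined as follows. Start with $A_0=I$. Round the matrix $\mathbb E_w\phi_{A_i}\phi_{A_i}^\top$ to a fixed grid, with error at most $\sigma^2$ in operator norm. Take a unit top eigenvector $e$ of the result, and set $A_{i+1}=(I-ee^\top/2)A_i$.

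The *feature maps* of $w$ are
$$\Psi(x,y)=\tfrac12\sqrt{w(x)}\,\big(\phi_A(x)^{\otimes k},\ y\,\phi_A(x)^{\otimes(k+1)}\big),\tag{1}$$
where $A$ is a rescaling and $1\le k\le K$. Their dimension is at most $N$.

A *test* of a map $\Psi$ is a function $\psi=(v\cdot\Psi)^2$ with $\|v\|\le1$. For the maps (1), we have $\psi(x,1)+\psi(x,-1)\le w(x)$. A test is *pure* if
$$\mathrm{cl}(\psi)\ge1/B\quad\text{and}\quad\langle\psi,1\rangle\le(1+\theta)\,\mathrm{cl}(\psi).\tag{2}$$
A pure test puts almost all of its mass on correctly labelled points. Lemma 5 shows that every weight with $\mathbb Ew\ge\theta$ has one.

### 4.2 Peeling

Algorithm 1 takes a score $g(x,y)\in[0,1]$ and a threshold $a\in(0,1]$. It repeatedly labels a part of the input space on which the average score exceeds $a$.

**Algorithm 1.** Peel$(g,a)$

1. Set $f=0$. Throughout, let $w(x)=1-f(x,1)-f(x,-1)$.
2. If $\mathbb Ew\le\theta$, return $f$.
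3. For each feature map $\Psi$ of $w$, round the matrix $\langle\Psi\Psi^\top,g-a\rangle$ to a fixed grid, with error at most $\varepsilon/4$ in operator norm.
4. If no rounded matrix has an eigenvalue of at least $3\varepsilon/4$, return $f$.
5. Otherwise take such a matrix and a unit top eigenvector $v$, add $(v\cdot\Psi)^2$ to $f$, and go to line 2.

Each added test $\psi$ satisfies $\langle\psi,1\rangle\ge\langle\psi,g-a\rangle\ge\varepsilon/2$, and $w$ stays nonnegative. Hence at most $2/\varepsilon$ tests are added, and the output satisfies
$$\langle f,g\rangle\ge a\langle f,1\rangle.\tag{3}$$
The output defines the classifier $h_f(x)=\mathrm{sign}(f(x,1)-f(x,-1))$, with $\mathrm{sign}(0)=1$.

We say that a run *offers* the maps examined in line 3, the scalar map $\sqrt{1-f}$ for its output $f$, and the constant map $1$. Tests of offered maps are also called offered.

### 4.3 The Calibrated Model

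A *model* $p(y_1,\dots,y_n\mid x_1,\dots,x_n)$ is a conditional distribution of the labels of a shard. A *slice* of $p$ is a function
$$(x,y)\mapsto\sum_{y_{r+2},\dots,y_n}p(y_1,\dots,y_r,y,y_{r+2},\dots,y_n\mid x_1,\dots,x_r,x,x_{r+2},\dots,x_n),$$
where $0\le r<n$, the labels $y_1,\dots,y_r$ are fixed, and the other inputs are fixed points in the support of $\hat D$. Slices take values in $[0,1]$, and there are at most $n(2M)^n$ of them.

A *moment* of maps $\Psi_1,\dots,\Psi_n$ is a function
$$q=\pm\prod_{j=1}^n\Psi_j(x_j,y_j)_{i_j}\,\Psi_j(x_j,y_j)_{i'_j},$$
where $i_j,i'_j$ are coordinates. We write $\bar q$ for its average over the $M$ observed shards.

**Algorithm 2.** Calibrated training

1. Let $p$ be the uniform model.
2. Run Peel$(g,a)$ for every average $g$ of $m$ slices of $p$, repetitions allowed, and for every multiple $a\in(0,1]$ of $\theta b_0$.
3. If some moment $q$ of maps offered by these runs has $\bar q-\langle q,p\rangle>\eta$, multiply $p(y\mid x)$ by $e^{\eta q(x,y)/2}$, renormalize for each $x$, and go to line 2. Make at most $R$ such updates.
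4. Collect the classifiers $h_f$ from the last execution of line 2, prune them, and return the result.

To prune, put $\rho=37\theta$, and say that a shard *supports* a classifier that disagrees with at most $2\rho n$ of its labels. Among the classifiers supported by at least $\alpha M/3$ shards, keep a maximal set whose pairwise disagreements under $\hat D$ are at least $9\rho$.

The idea of the analysis is as follows. If we could restrict the first few positions of a shard to suitable tests, the next position would behave like a nearly clean example. These tests depend on $u$, so we cannot apply them to the data. In the explicit model, however, their effect is approximated by an average of $m$ slices, and we can try all such averages.

## 5 Error Bounds

Section 5.1 treats adaptive labels and Section 5.2 treats fixed rules. Section 5.3 discusses the shard size and the assumptions. The proofs are in the Appendix.

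### 5.1 Error Bound for Adaptive Labels

**Theorem 1.** (Malicious majority) *For all $\alpha,\delta\in(0,1)$ there is a constant $C$ with the following property. Consider Setting A with $n\ge n_0$ and $M\ge\ell\,d^{\,C\log d}$. Algorithm 2 runs in time $M^{C\log^2d}$, and with probability at least $0.99$:*

1. *It returns at most $6/\alpha$ classifiers, one of which has error at most $\delta$.*
2. *If each clean worker selects the first member of the list with the fewest mistakes on its truncated shard, then the average error of the selected classifiers is at most $2\delta$.*

For $\ell=\mathrm{poly}(d)$, this takes $d^{O(\log d)}$ shards and time $d^{O(\log^3d)}$. The shard size $n_0\le1+400\ln(2/\alpha)/\delta$ does not depend on $d$, $\gamma$ or $D$.

### 5.2 Error Bound for Fixed Rules

**Theorem 2.** (Fixed rules) *For all $\alpha,\delta\in(0,1)$ there are a constant $C$ and an algorithm with the following property. In Setting B with $n\ge2$ and $M\ge(d\ell)^C$, the algorithm runs in time $M^C$. With probability at least $0.99$, it returns at most $C$ classifiers, one of which has error at most $\delta$.*

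### 5.3 Role of the Shard Size and the Assumptions

Against adaptive labels, shards of size two are not enough when $\alpha$ is small.

**Theorem 3.** (Necessary shard size) *Let $n\le\log_2(1/\alpha)-1$ and $M\ge2^{n+5}$. Suppose that, on every instance of Setting A with $\gamma=d^{-1/2}$, an algorithm returns at most $L$ classifiers, and that with probability $0.99$ one of them has error at most $1/4$. Then $L\ge e^{d/8}/2$.*

Thus, for fixed $\delta\le1/4$ and small $\alpha$, the necessary and sufficient shard size in Setting A is $\Theta(\log(1/\alpha))$, whether the learner has quasi-polynomial or unlimited time.

Theorem 1 does not cover an adversary who alters inputs, or who selects the contaminated shards after seeing them. Its exponent $C$ grows as $\alpha$ and $\delta$ decrease. We do not prove that quasi-polynomial time is necessary.

## 6 Conclusion

We showed that shards of constant size suffice to learn a linear classifier under any input distribution, even when most shards are maliciously labelled, provided that the inputs are clean and independent of which shards are contaminated. For constant $\alpha$ and $\delta$, the running time is quasi-polynomial for adaptive labels and polynomial for fixed rules. It remains open whether adaptive labels can be handled in polynomial time, and whether the list can consist of linear classifiers.

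## References

1. Awasthi, P., Blum, A., Haghtalab, N., Mansour, Y.: Efficient PAC learning from the crowd. In: COLT (2017)
2. Barak, B., Kothari, P.K., Steurer, D.: Quantum entanglement, sum of squares, and the log rank conjecture. In: STOC (2017)
3. Blum, A., Frieze, A., Kannan, R., Vempala, S.: A polynomial-time algorithm for learning noisy linear threshold functions. Algorithmica 22 (1998)
4. Charikar, M., Steinhardt, J., Valiant, G.: Learning from untrusted data. In: STOC (2017)
5. Chen, S., Li, J., Moitra, A.: Efficiently learning structured distributions from untrusted batches. In: STOC (2020)
6. Daniely, A.: Complexity theoretic limitations on learning halfspaces. In: STOC (2016)
7. Das, A., Jain, A., Kong, W., Sen, R.: Efficient list-decodable regression using batches. In: ICML (2023)
8. Diakonikolas, I., Gouleakis, T., Tzamos, C.: Distribution-independent PAC learning of halfspaces with Massart noise. In: NeurIPS (2019)
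9. Diakonikolas, I., Kane, D.M., Karmalkar, S., Liu, S., Pittas, T.: Batch list-decodable linear regression via higher moments. arXiv:2503.09802 (2025)
10. Diakonikolas, I., Kane, D.M., Tzamos, C.: Forster decomposition and learning halfspaces with noise. In: NeurIPS (2021)
11. Dunagan, J., Vempala, S.: A simple polynomial-time rescaling algorithm for solving linear programs. In: STOC (2004)
12. Dwork, C., Kim, M.P., Reingold, O., Rothblum, G.N., Yona, G.: Outcome indistinguishability. In: STOC (2021)
13. Jain, A., Orlitsky, A.: A general method for robust learning from batches. In: NeurIPS (2020)
14. Kalai, A., Servedio, R.A.: Boosting in the presence of noise. In: STOC (2003)
15. Klivans, A.R., Stavropoulos, K., Tian, K., Vasilyan, A.: The power of iterative filtering for supervised learning with (heavy) contamination. In: NeurIPS (2025)
16. Komiyama, J., Oiwa, H., Nakagawa, H.: Robust distributed training of linear classifiers based on divergence minimization principle. In: ECML PKDD (2014)
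17. Konstantinov, N., Frantar, E., Alistarh, D., Lampert, C.H.: On the sample complexity of adversarial multi-source PAC learning. In: ICML (2020)
18. Lipton, R.J., Markakis, E., Mehta, A.: Playing large games using simple strategies. In: EC (2003)
19. Littlestone, N.: Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning 2 (1988)
20. McDonald, R., Hall, K., Mann, G.: Distributed training strategies for the structured perceptron. In: NAACL HLT (2010)
21. Qiao, M., Valiant, G.: Learning discrete distributions from untrusted batches. In: ITCS (2018)
22. Tiegel, S.: Hardness of agnostically learning halfspaces from worst-case lattice problems. In: COLT (2023)
23. Trevisan, L., Tulsiani, M., Vadhan, S.: Regularity, boosting, and efficiently simulating every high-entropy distribution. In: CCC (2009)
24. Yin, D., Chen, Y., Ramchandran, K., Bartlett, P.: Byzantine-robust distributed learning: Towards optimal statistical rates. In: ICML (2018)

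## A Appendix

### A.1 Existence of Pure Tests

For an invertible matrix $A$, let $u_A=A^{-\top}u/\|A^{-\top}u\|$ and $t_A(x)=u_A\cdot\phi_A(x)$. Then $0<|t_A|\le1$ and $\mathrm{sign}\,t_A=h$ almost surely. The next two lemmas hold for any input distribution with margin $\gamma$.

**Lemma 4.** *If $\mathbb Ew>0$, some rescaling $A$ of $w$ has $\mathbb E_wt_A^2\ge\sigma^2$. This remains true if the rounded matrices are replaced by any symmetric estimates with error at most $\sigma^2$ in operator norm.*

*Proof.* Suppose that the inequality fails for $A=A_i$. Let $\Sigma=\mathbb E_w\phi_A\phi_A^\top$, which has trace one, and let $(\lambda,e)$ be the top eigenpair of its estimate. Then $\lambda\ge1/d-\sigma^2$, and
$$e^\top\Sigma e\ge\frac1{2d},\qquad\Sigma\succeq\lambda ee^\top-2\sigma^2I.$$
Since $u_A^\top\Sigma u_A<\sigma^2$, we get $(e\cdot u_A)^2\le6d\sigma^2=1/(24d)$.

The update multiplies $\|Ax\|^2$ by $1-\frac34(e\cdot\phi_A)^2$, and it multiplies $\|A^{-\top}u\|^2$ by $1+3(e\cdot u_A)^2$. Since $t_A=(u\cdot x)/(\|Ax\|\,\|A^{-\top}u\|)$, the potential $\mathbb E_w\ln t_A^2$ increases by at least
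$$\frac3{8d}-\frac1{8d}=\frac1{4d}.$$
The potential starts at no less than $2\ln\gamma$ and is never positive. So the inequality cannot fail for all of $A_0,\dots,A_{8d\ell-1}$. □

**Lemma 5.** *If $\mathbb Ew\ge\theta$, some feature map of $w$ has a pure test.*

*Proof.* Take $A$ from Lemma 4, and write $t=t_A$, $m_s=\mathbb E_w|t|^s$ and $r_s=m_{s+1}/m_s$. By the Cauchy–Schwarz inequality, $r_s$ is nondecreasing. Also $r_s\le1$ and $r_2\ge m_2^{1/2}\ge\sigma$. Hence
$$\prod_{k=1}^K\frac{r_{2k+1}}{r_{2k}}\le\frac1\sigma,$$
and some $k\le K$ has $\kappa:=r_{2k+1}/r_{2k}\le e^{\theta/2}\le1+\theta$.

Put $\lambda=r_{2k}$ and $v=(\lambda u_A^{\otimes k},u_A^{\otimes(k+1)})/\sqrt2$. Then $\|v\|\le1$, and the corresponding test is
$$\psi(x,y)=\tfrac18\,w\,t^{2k}(\lambda+yt)^2.$$
We have $yt=|t|$ for the correct label and $yt=-|t|$ for the other label. Therefore
$$\mathrm{cl}(\psi)=\tfrac18(\mathbb Ew)\lambda^2m_{2k}(\kappa+3),\qquad\langle\psi,1\rangle-\mathrm{cl}(\psi)=\tfrac18(\mathbb Ew)\lambda^2m_{2k}(\kappa-1).$$
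Since $1\le\kappa\le1+\theta$ and $\lambda^2m_{2k}\ge\sigma^{2K+2}$, both parts of (2) follow. □

### A.2 Proof of Theorem 1

The proof has four steps: uniform convergence, calibration, existence of a good run, and pruning.

**Uniform convergence.** Every offered map and every output of Algorithm 1 is determined by the rounded matrices and the discrete choices of its run. A run has $O(1/\varepsilon)$ rounds. So these objects lie in a finite class that is fixed before the data are drawn, and the logarithm of its size is $\ell\,d^{O(\log d)}$. Call its members *possible*.

Let $\mathcal G$ consist of the following $[-1,1]$-valued functions of $x=(x_1,\dots,x_n)$:

- $q(x,h(x))$, for each moment $q$ of possible maps;
- $R^{-1}\max_y\sum_{s=1}^Rq_s(x,y)$, for each sequence of $R$ such moments;
- for any two classifiers among $h$ and the possible $h_f$, the indicator that they differ at $x_1$, and, for each $j$, the indicator that they differ on at most $j$ of the inputs;
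- for each list of at most $6/\alpha$ possible classifiers, the error of the member that a clean worker with inputs $x$ would select.

Then $\ln|\mathcal G|\le\ell\,d^{O(\log d)}$. For each function in $\mathcal G$, consider four numbers: its expectations under $D^n$ and $\hat D^n$, its average over all shards, and its average over the clean shards.

Hoeffding's inequality applies to both averages, because the clean set is fixed in advance. The expectation under $\hat D^n$ has bias at most $n^2/M$, and it changes by at most $2n/M$ when one shard changes, so McDiarmid's inequality applies to it. Thus, for large enough $C$, with probability at least $0.99$ the four numbers are within
$$\tau=\eta/2\le\min(\theta,\alpha^2/200)$$
of each other, simultaneously for all of $\mathcal G$. We assume this event. The rest of the proof is deterministic and holds for every labelling of the contaminated shards.

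**Calibration.**

**Lemma 6.** *Algorithm 2 makes fewer than $R$ updates. Hence its final model has $|\bar q-\langle q,p\rangle|\le\eta$ for every moment $q$ of maps offered in the last execution of line 2.*

*Proof.* Suppose that it makes $R$ updates, using moments $q_s$ at models $p_s$. For each $x$, the standard regret bound for exponential weights over $2^n$ label patterns, with rate $\eta/2$ and rewards in $[-1,1]$, gives
$$\frac1R\max_y\sum_sq_s(x,y)-\frac1R\sum_s\sum_yp_s(y\mid x)q_s(x,y)\le\frac{2n\ln2}{\eta R}+\frac\eta4<\frac\eta2.$$
The quantity $R^{-1}\sum_s\bar q_s$ is at most the average over the shards of the first term on the left. That term belongs to $\mathcal G$. Hence
$$\frac1R\sum_s\big(\bar q_s-\langle q_s,p_s\rangle\big)<\tau+\eta/2=\eta,$$
which contradicts line 3. □

From now on, $p$ is the final model, and "run" and "offered" refer to the last execution of line 2. For offered tests $\psi_1,\dots,\psi_r$ with $r\le n$ and $\mathrm{cl}(\psi_j)\ge1/B$, define
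$$V(\psi_1,\dots,\psi_r)=\frac{\langle\psi_1\otimes\dots\otimes\psi_r\otimes1^{\otimes(n-r)},\,p\rangle}{\prod_{j\le r}\mathrm{cl}(\psi_j)}.$$
The empty sequence has $V=1$.

**Lemma 7.** *Every such sequence has $V\ge\alpha/2$.*

*Proof.* Pad the sequence with constant tests, and write $\psi_j=(v_j\cdot\Psi_j)^2$. The product $\psi=\bigotimes_j\psi_j$ is a linear combination of moments. The absolute values of its coefficients sum to at most $\prod_j\|v_j\|_1^2\le N^n$.

Since $\psi\ge0$, its average over all shards is at least $\alpha$ times its average over the clean shards. By Lemma 6 and uniform convergence,
$$\langle\psi,p\rangle\ge\alpha\prod_j\mathrm{cl}(\psi_j)-2N^n\eta.$$
Finally, $2N^n\eta=\alpha B^{-n}/2\le(\alpha/2)\prod_j\mathrm{cl}(\psi_j)$. □

**Existence of a good run.**

**Lemma 8.** *Some run outputs an $f$ with $\mathrm{cl}(1-f)<18\theta$.*

*Proof.* Start with the empty sequence. While its length is less than $n$, apply either of the following moves if one is available.

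- (a) Append an offered pure test that multiplies $V$ by at most $1-\theta$.
- (b) Append $1-f$, for an output $f$ with $\mathrm{cl}(1-f)\ge18\theta$, if this multiplies $V$ by at most $1/2$.

By Lemma 7, there are at most $\theta^{-1}\ln(2/\alpha)<n$ moves, and at most $\log_2(2/\alpha)$ of them are of type (b). So we reach a sequence $\psi_1,\dots,\psi_r$ with $r<n$ at which no move is available.

Draw a random slice as follows, with all draws independent. For $j\le r$, draw $(x_j,y_j)$ with probability proportional to $\hat D(x_j)\psi_j(x_j,y_j)$. For $j\ge r+2$, draw $x_j$ from $\hat D$. Let $g^*$ be the expected slice, and let $b=\langle1,g^*\rangle\le1$.

The ratio $\langle\psi_j,1\rangle/\mathrm{cl}(\psi_j)$ is at most $1+\theta$ for a move of type (a), and at most $2/(18\theta)\le1/\theta$ for a move of type (b). Hence
$$b=V\prod_{j\le r}\frac{\mathrm{cl}(\psi_j)}{\langle\psi_j,1\rangle}\ge\frac\alpha2(1+\theta)^{-r}\,\theta^{\log_2(2/\alpha)}\ge b_0.$$
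Appending a test $\psi$ multiplies $V$ by $\langle\psi,g^*\rangle/(b\,\mathrm{cl}(\psi))$. Since move (a) is unavailable, every offered pure test satisfies
$$\langle\psi,g^*\rangle\ge(1-\theta)\,b\,\mathrm{cl}(\psi)\ge(1-2\theta)\,b\,\langle\psi,1\rangle.\tag{4}$$

Let $g$ be the average of $m$ independent random slices. By Hoeffding's inequality, the set $S=\{(x,y):|g-g^*|>\theta b_0\}$ has expected mass $\langle1_S,1\rangle$ at most $4e^{-2m\theta^2b_0^2}\le\varepsilon$. Fix an outcome $g$ with $\langle1_S,1\rangle\le\varepsilon$. Every $[0,1]$-valued function $\psi$ with $\langle\psi,1\rangle\ge1/B$ then satisfies
$$|\langle\psi,g-g^*\rangle|\le\theta b_0\langle\psi,1\rangle+\varepsilon\le2\theta b\,\langle\psi,1\rangle.\tag{5}$$

Choose a multiple $a$ of $\theta b_0$ in $[(1-6\theta)b,(1-5\theta)b]$. The run Peel$(g,a)$ is among those executed, so its tests are offered. By (4) and (5), each of its pure tests has
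$$\langle\psi,g-a\rangle\ge\theta b\,\langle\psi,1\rangle\ge\varepsilon.$$
By Lemma 5, this run never returns at line 4. Its output therefore has $1-\theta\le\langle f,1\rangle\le1$.

Now (3) gives $\langle f,g\rangle\ge(1-7\theta)b$, and (5) gives $\langle f,g^*\rangle\ge(1-9\theta)b$. Thus $\langle1-f,g^*\rangle\le9\theta b$. If $\mathrm{cl}(1-f)\ge18\theta$, then move (b) is available, which is a contradiction. □

**Pruning.**

*Proof (Theorem 1).* Take $f$ from Lemma 8. If $h_f(x)\ne h(x)$, then $1-f(x,h(x))\ge1/2$. So $h_f$ has error at most $36\theta$ under $\hat D$, and at most $\rho=37\theta$ under $D$. By Markov's inequality and uniform convergence, at least a fraction $1/2-\tau\ge1/3$ of the clean shards support $h_f$. By maximality, the returned list contains a classifier within distance $9\rho$ of $h_f$ under $\hat D$. Its error is at most $9\rho+36\theta+\tau\le\delta$.

Next we bound the size of the list. Two of its members disagree with probability at least $8\rho$ under $D$. A shard supports both only if they differ on at most $4\rho n$ of its inputs. By the Chernoff bound, this has probability at most $e^{-\rho n}\le(\alpha/2)^{37}$. So at most a fraction $\alpha^2/100$ of the shards support both. If the list had $k=\lceil6/\alpha\rceil\le7/\alpha$ members or more, the Bonferroni inequality would give
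$$1\ge\frac{k\alpha}3-\frac{k^2\alpha^2}{200}>1.$$
This proves the first claim.

For the second claim, fix a list of size at most $6/\alpha$ that has a member of error at most $\delta$. Let $Z(h')$ count the mistakes of $h'$ on a fresh clean shard, and let $c=1-1/e$. For each $h'$, the variable $\exp(cn\,\mathrm{err}(h')-Z(h'))$ has expectation at most one. By Jensen's inequality, the maximum of $cn\,\mathrm{err}(h')-Z(h')$ over the list has expectation at most $\ln(6/\alpha)$. The selected classifier therefore has expected error at most
$$c^{-1}\Big(\delta+\frac{\ln(6/\alpha)}n\Big)\le1.7\delta.$$
Uniform convergence transfers this bound to the average over the clean workers, at a cost of $\tau$.

Finally, each execution of line 2 makes $M^{O(m)}$ runs. Each run takes time $M^{O(1)}$ and offers $M^{O(1)}$ maps, so there are $M^{O(m)}$ moments to check. Since $R\le M$ and $m=O(\log^2d)$, the total time is $M^{O(\log^2d)}$. □

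### A.3 Proof of Theorem 2

With fixed rules, two labels per shard let us estimate inner products between vectors of the workers' mean labels. We use these to grow a partition whose cells are almost constant under $h$, and then we enumerate labellings of the cells. In this subsection, $\mathbb E$ refers to $D$.

Put $f_i=h$ for the clean shards, and let $F(x)=(f_i(x))_{i\le M}$. Give $\mathbb R^M$ the inner product $\langle a,b\rangle=M^{-1}\sum_ia_ib_i$, so that $\|F(x)\|\le1$. For bounded functions $a,b$ of the input,
$$\frac1M\sum_iy_{i1}y_{i2}\,a(x_{i1})\,b(x_{i2})\quad\text{has expectation}\quad\langle\mathbb E[aF],\mathbb E[bF]\rangle,\tag{6}$$
and the summands are independent. We assume for now that these inner products, and all label-free expectations, can be estimated to any required inverse polynomial accuracy. This is justified at the end.

A *cell* is a weight $w$, and its mass is $\mathbb Ew$. Write $\nu_w=\mathbb E_wF$ and $\mu_w=\mathbb E_wh$. Call the cell *mixed* if $|\mu_w|\le1-\theta$. Set $\zeta=\alpha\theta^2/4$ and $\xi=\zeta\sigma^4/120$.

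**Lemma 9.** *Let $w'\le w$ be weights with $\mathbb Ew'\ge\mathbb Ew/3$, and let $G=F-\nu_w$. There is a polynomial-time procedure that either fails or returns a weight $c\le w'/2$ with*
$$\|\mathbb E[cG]\|\ge\zeta\,\mathbb Ec+\xi\,\mathbb Ew.\tag{7}$$
*It does not fail if $w$ is mixed.*

*Proof.* For each rescaling $A$ of $w'$, computed from estimates, write $\phi=\phi_A$ and define
$$J(W)=\mathbb E_{x,x'}\Big[\langle G(x),G(x')\rangle\,\phi(x)^\top W\phi(x')-2\zeta\,\big|\phi(x)^\top W\phi(x')\big|\Big].$$
Here $x,x'$ are independent draws from $D$ reweighted by $w'$. The first term is linear in $W$, with coefficients that can be estimated by (6). The second term is concave and label-free. So $J$ has a concave estimate.

The procedure maximizes this estimate over $\|W\|_F\le1$ and rounds the result to a grid. For each observed input $x'$, it rounds $s=W\phi(x')$ to a grid in the unit ball and forms
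$$c_\pm=\tfrac12\,w'\max(\pm s\cdot\phi,0).$$
It returns a candidate if its estimated value of $\|\mathbb E[cG]\|-\zeta\,\mathbb Ec$ is at least $\frac32\xi\,\mathbb Ew$. Any returned candidate satisfies (7).

Suppose that $w$ is mixed. Take $A$ from Lemma 4, applied to $w'$, and write $t=t_A$. Every clean coordinate of $\mathbb E_{w'}[tG]$ equals
$$\mathbb E_{w'}|t|-\mu_w\,\mathbb E_{w'}t\ \ge\ \theta\,\mathbb E_{w'}|t|.$$
Since $\mathbb E_{w'}|t|\ge\sigma^2$, it follows that
$$J(u_Au_A^\top)\ge(\alpha\theta^2-2\zeta)(\mathbb E_{w'}|t|)^2\ge2\zeta\sigma^4.$$
So the computed matrix $W$ has $J(W)\ge\zeta\sigma^4$.

Define $\Delta(s)=\|\mathbb E_{w'}[(s\cdot\phi)G]\|-\zeta\,\mathbb E_{w'}|s\cdot\phi|$. Since $\|G\|\le2$, we have $J(W)\le2\,\mathbb E_{x'}\Delta(W\phi(x'))$, and $\Delta\le2$ on the unit ball. Hence the set
$$\{x':\Delta(W\phi(x'))\ge\zeta\sigma^4/4\}\tag{8}$$
has probability at least $(\mathbb Ew')\zeta\sigma^4/8$ under $D$. By the assumed accuracy of label-free averages, it contains an observed input.

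As $\Delta$ is $3$-Lipschitz, the corresponding rounded $s$ has $\Delta(s)\ge\zeta\sigma^4/5$. By the triangle inequality, the two values $\|\mathbb E[c_\pm G]\|-\zeta\,\mathbb Ec_\pm$ sum to at least $(\mathbb Ew')\Delta(s)/2\ge4\xi\,\mathbb Ew$. So one of the candidates passes. □

*Proof (Theorem 2).* To *split* a cell $w$, start with $w'=w$. While the estimated mass of $w'$ is at least half that of $w$, apply Lemma 9, make $c$ a child of $w$, and subtract $c$ from $w'$. Stop if the procedure fails. The final $w'$ is also a child.

By (7), each extracted child has $\mathbb Ec\ge\xi\,\mathbb Ew/2$ and $\|\nu_c-\nu_w\|\ge\zeta$. The final child has mass at least $\mathbb Ew/6$. If $w$ is mixed, the extracted children have total mass at least $\mathbb Ew/3$.

Start from the cell $1$ and split every cell, down to depth $T=\lceil3/(\zeta^2\theta)\rceil+1$. The cells of each level sum to $1$. Each has mass at least $(\xi/2)^T=d^{-O(1)}$, so there are polynomially many. The potential $\sum_w(\mathbb Ew)\|\nu_w\|^2$ of a level lies in $[0,1]$. From one level to the next, it increases by
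$$\sum_w\ \sum_{c\text{ child of }w}(\mathbb Ec)\,\|\nu_c-\nu_w\|^2,$$
which is at least $\zeta^2/3$ times the mass of the mixed cells. Hence there is a level at which the mixed cells have total mass at most $\theta$.

We do the following at every level, and analyze it at such a level. Let the cells be $w_j$, with masses $\pi_j$, and write $\mu_j=\mu_{w_j}$. Define
$$\Gamma_{jk}=\sqrt{\pi_j\pi_k}\,\langle\nu_{w_j},\nu_{w_k}\rangle,\qquad\chi_j=\sqrt{\pi_j}\,\mu_j.$$
Then $\mathrm{tr}\,\Gamma\le1$, and the clean coordinates give $\Gamma\succeq\alpha\chi\chi^\top$.

Estimate $\Gamma$ to within $\alpha\theta/2$ in operator norm. Let $E$ be the span of the eigenvectors of the estimate whose eigenvalues are at least $\alpha\theta$. Then $\dim E\le2/(\alpha\theta)$. The component $\chi_\perp$ of $\chi$ orthogonal to $E$ satisfies
$$\alpha\|\chi_\perp\|_2^4\le\chi_\perp^\top\Gamma\chi_\perp\le2\alpha\theta\,\|\chi_\perp\|_2^2.$$
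So a $\sqrt\theta$-net of the unit ball of $E$, which has constant size, contains a vector $z$ with $\|z-\chi\|_2^2\le3\theta$.

For each $z$ in the net, output the classifier $\mathrm{sign}\big(\sum_jw_j(x)\,\mathrm{sign}\,z_j\big)$. Its error is at most $\sum_j\pi_j(1-\mu_j\,\mathrm{sign}\,z_j)$. For the vector $z$ above, this sum has three parts.

- The mixed cells contribute at most $2\theta$.
- The unmixed cells with the right sign contribute at most $\theta$.
- Each unmixed cell with the wrong sign has $\pi_j(1-\theta)^2\le(z_j-\chi_j)^2$, so these cells contribute at most $8\theta$.

The error is therefore at most $11\theta\le\delta$, and the list has constant size.

It remains to justify the estimates. Every function whose mean we used, including the indicator of (8), is determined by the fixed rules and by $\mathrm{poly}(d,\ell)$ parameters on an inverse polynomial grid. The estimate of $J$ extends from grid points to all $W$ by Lipschitz continuity. All required accuracies and all masses by which we divide are inverse polynomial. Hoeffding's inequality and a union bound over $\exp(\mathrm{poly}(d,\ell))$ functions show that, when $M\ge(d\ell)^C$, all the estimates are accurate with probability at least $0.99$. □

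### A.4 Proof of Theorem 3

Let $D$ be uniform on the standard basis, and let $u$ be uniform on $\{\pm d^{-1/2}\}^d$. Declare each shard clean independently with probability $2^{-n}\ge2\alpha$. By the Chernoff bound, at least $\alpha M$ shards are clean with probability at least $1-e^{-4}$.

Give each contaminated shard a uniformly random label pattern among the $2^n-1$ incorrect ones. Then all labels are fair coins that are independent of $u$ and of the inputs. Hence the returned list is independent of $u$.

By Hoeffding's inequality, a fixed classifier has error at most $1/4$ with probability at most $e^{-d/8}$ over $u$. Therefore $Le^{-d/8}\ge0.99(1-e^{-4})\ge1/2$. □
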